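# Splitting One Derivative Too Many: Failure and Convergence of Variable Splitting for KdV-Type Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable splitting lowers the order of a physics-informed loss by treating derivatives of the prediction as separate unknowns. For higher-order equations, Park, Song and Kang proposed two versions: split only the derivative just below the top order, or split all the way down to a first-order system. We ask whether this choice changes the limits of zero-loss sequences, and we answer the question for the periodic equations $u_t+u_{xxx}=f(u)_x$. With the $L^2$ loss, the first version always identifies the solution if and only if $f$ is a polynomial of degree at most two. The second does so if and only if $f$ is affine. The Korteweg–de Vries (KdV) equation is exactly the case that separates them. There the first loss bounds the $H^{-1}$ error linearly, with no assumption on the size or convergence of any variable. The second loss can tend to zero while the prediction converges to any smooth function with the correct initial value and mass. We also find the sharp integrability condition on the prediction that removes this failure. The positive results follow from a weak–strong stability estimate for the forced KdV equation in $H^{-1}$.

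## 1. Introduction

A physics-informed neural network (PINN) approximates the solution of a partial differential equation (PDE) by minimizing a norm of its residual (Raissi et al., 2019). Since the solution is unknown, the value of the loss is often the only evidence of accuracy. It is therefore important to know when a vanishing loss identifies the solution.

Park, Song and Kang (2024) showed that the PINN loss may fail to do so, and attributed the failure to blow-up of the gradient. Their remedy, *variable splitting*, represents the gradient by an auxiliary variable and penalizes the mismatch. For second-order linear PDEs, they proved convergence to a generalized solution whenever the loss vanishes and the auxiliary variable converges.

Beyond second order there is a choice to make. For an equation of order $k+1$, their Remark 5 offers two options. One may introduce only $D^ku$, which we call *top splitting*, or all of $Du,\dots,D^ku$, which we call *full splitting*. They expect the latter to work better, since it exposes every derivative. The two systems have the same smooth solutions, but this leaves the following question open:

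> *Can splitting one more derivative turn a loss that identifies the solution into a loss that does not?*

It can, and it does for the KdV equation, a standard third-order benchmark for PINNs. We study $u_t+u_{xxx}=f(u)_x$ on the circle with $L^p$ losses. The table shows when the correct limit is guaranteed.

| Available information | Top splitting | Full splitting |
|---|---|---|
| The loss tends to zero, $p\ge2$ | if and only if $f'''\equiv0$ | if and only if $f''\equiv0$ |
| KdV; the loss tends to zero and the prediction converges in $L^p$ | for every $p\ge 4/3$ | if and only if $p\ge2$ |

For KdV with smooth solution $u^*$, Theorem 11 gives

$$
\sup_t\|u-u^*\|_{H^{-1}}\le C\,\mathcal L_2^{\rm top}
$$

as soon as the loss is small, with $C$ independent of the prediction. In contrast, Theorem 4 shows that zero-loss sequences for full splitting can converge to *every* smooth function with the correct initial value and mass. This holds even for the $L^\infty$ loss. For $p\ge2$, a bound on the prediction in $L^r$ excludes the false limits exactly when $1/p+1/r\le1$.

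Section 2 defines the two losses. Section 3 constructs the false limits. Section 4 proves the stability estimate, derives the table and discusses its consequences. Section 5 states what remains open.

### 1.1 Related Works

- **Order reduction in residual methods.** For many linear problems, first-order least-squares functionals are equivalent to the error (Gantner and Stevenson, 2021; Opschoor et al., 2024). The mixed residual method of Lyu et al. (2022) applies full splitting to a periodic linear KdV-type equation. Song et al. (2024) study the effect of order reduction on gradient flow. The convergence theorem of Park et al. (2024) is the starting point of this paper. We know of no earlier result separating the two splittings by their possible limits.

- **Error analysis of PINNs.** Wang et al. (2022) and Esteve-Yagüe et al. (2026) study when a small residual identifies the intended solution. For KdV-type equations, Bai et al. (2021) bound the error by the unsplit residual, with constants involving derivatives of the network. Freire et al. (2026) treat generalized KdV equations on the line using mixed space-time norms. A split loss controls the original residual only in a negative norm, so a different stability theory is needed here.

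- **KdV at low regularity.** Unforced periodic KdV is well posed in $H^{-1}$ (Kappeler and Topalov, 2006; Killip and Vişan, 2019), although its flow is not uniformly continuous on bounded sets (Christ et al., 2003). Shan (2026) treats the damped equation in $H^{-1}$ with a time-independent $L^2$ force. The closest argument to ours is that of Chapouto et al. (2022), who compare *bounded* solutions with *bounded* forces through their diagonal Green's functions. We use the reciprocal Green's function variable of Killip and Vişan, and apply to it the relative entropy method of Dafermos (1979) and DiPerna (1979). This gives a Lipschitz bound around a smooth solution, for forces measured only in $H^{-1}$ and with no a priori bound on the perturbed solution. To our knowledge this estimate is new.

- **Oscillatory constructions.** The effect of a rapid wave on a mean flow is classical (Whitham, 1974). It underlies the nonuniqueness construction of Christ (2005), whose forces are small in a norm of negative order in time. It also underlies the ill-posedness results of Molinet (2012) for KdV and modified KdV. Section 3 uses this mechanism, together with the temporal concentration device of Cheskidov and Luo (2022). The task here is to make every term of the split loss small in $L^p$.

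## 2. Preliminaries

### 2.1 Notation

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $Q=[0,T]\times\mathbb T$. Functions are real valued, and integrals without a domain are taken over $\mathbb T$. We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb T)$ and $p'$ for the conjugate exponent. The space $H^{-1}$ is the dual of $H^1(\mathbb T)$, and $C_tH^{-1}=C([0,T];H^{-1})$. Remainders written as $O(\cdot)$ are uniform on $Q$.

### 2.2 PDEs and Smooth Solutions

For $f\in C^\infty(\mathbb R)$ and $g\in C^\infty(\mathbb T)$, consider

$$
\mathcal N[u]:=u_t+u_{xxx}-f(u)_x=0\quad\text{in }Q,\qquad u(0)=g. \tag{1}
$$

The KdV equation is the case $f(u)=3u^2$. We use two classical existence results.

- KdV has a unique global smooth solution for every smooth periodic $g$ (Bona and Smith, 1975; see also Killip and Vişan, 2019).
- If $F(t,z)$ is smooth, then $v_t+v_{xxx}=\partial_xF(t,v)$ with $v(0)=g$ has a smooth periodic solution for a short time. This is the energy method for quasilinear equations (Kato, 1975). The term $v_{xxx}$ drops out of every $H^k$ energy identity.

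Throughout, $u^*$ denotes a smooth solution of (1) on $Q$.

### 2.3 Variable Splitting for PINNs

All decision variables belong to $C^\infty(Q)$, so periodicity is imposed exactly. The primary variable is $u$. The auxiliary variables $V$ and $W$ stand for $u_x$ and $u_{xx}$.

**Definition 1 (The two losses).** Set

$$
e_0=u_t+W_x-f'(u)V,\qquad e_1=u_x-V,\qquad e_2=V_x-W .
$$

For $1\le p\le\infty$, the full splitting loss is

$$
\mathcal L^{\rm full}_p(u,V,W)=\sum_{i=0}^2\|e_i\|_{L^p(Q)}+\|u(0)-g\|_p .
$$

The top splitting loss is

$$
\mathcal L^{\rm top}_p(u,W)=\|u_t+W_x-f(u)_x\|_{L^p(Q)}+\|u_{xx}-W\|_{L^p(Q)}+\|u(0)-g\|_p .
$$

Thus $\mathcal L^{\rm top}_p(u,W)=\mathcal L^{\rm full}_p(u,u_x,W)$, and top splitting is the case $e_1=0$. The original residual is

$$
\mathcal N[u]=e_0+\partial_xe_2+\partial_x^2e_1-f'(u)e_1. \tag{2}
$$

Fixed positive weights on the loss terms change only constants. Splitting $u_t$ as well has no effect: the resulting loss dominates ours by the triangle inequality, and equals it when the new variable is exact.

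We use the two stopping criteria of Park et al. (2024).

**Criterion 1.** The loss tends to zero.

**Criterion 2.** The prediction $u_n$ converges in $L^p(Q)$.

Here Criterion 2 concerns the primary variable, as in their test of ordinary PINNs. Their theorem on splitting assumes convergence of the auxiliary variable instead. We compare the two assumptions in Section 4.3.

**Definition 2 (Reliability).** A loss is *reliable* for $f$ if the following holds for every $T>0$ and every smooth solution $u^*$ on $Q$, with $g=u^*(0)$. Each sequence satisfying Criterion 1 has $u_n\to u^*$ in distributions.

## 3. Failure Modes of Variable Splitting

This section contains two negative results.

1. Theorem 4 shows that full splitting for KdV admits arbitrary smooth limits with the correct initial value and mass.
2. Theorem 7 shows that top splitting also fails whenever $f'''\not\equiv0$.

We first compute the full splitting loss of a modulated wave.

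**Lemma 3.** *Let $f(u)=3u^2$, and let $v,A\in C^\infty(Q)$ satisfy $v(0)=g$ and $A(0)=0$. For $N\in\mathbb N$, put $\theta=Nx+N^3t$ and $u_N=v+A\cos\theta$. Then $u_N\to v$ in $C_tH^{-1}$, and there are smooth $V_N,W_N$ such that, for $1\le p\le\infty$,*

$$
\limsup_{N\to\infty}\mathcal L^{\rm full}_p(u_N,V_N,W_N)\le\big\|\mathcal N[v]+6AA_x\big\|_{L^p(Q)}+3\|A_x\|_{L^p(Q)} .
$$

*Proof.* One integration by parts gives $\|A\cos\theta\|_{C_tH^{-1}}\le C/N$.

Let $\mathcal O_m$ be the class of real finite sums of terms $N^jc(t,x)e^{ik\theta}$, where $j\le m$ and $k\ne0$ are integers, and $c$ is smooth, complex valued and independent of $N$. We have

$$
ce^{ik\theta}=\partial_x^2\Big(-\frac{ce^{ik\theta}}{k^2N^2}\Big)+\Big(\frac{2ic_x}{kN}+\frac{c_{xx}}{k^2N^2}\Big)e^{ik\theta}.
$$

Applying this identity twice shows that every $h\in\mathcal O_1$ can be written as

$$
h=\tilde e_{xx}+O(N^{-1})\quad\text{with }\tilde e=O(N^{-1}). \tag{3}
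$$

The terms of order $N^3$ cancel in $(\partial_t+\partial_x^3)(A\cos\theta)$. Also,

$$
u_N^2=v^2+\tfrac12A^2+2vA\cos\theta+\tfrac12A^2\cos2\theta .
$$

Consequently, modulo $\mathcal O_1$,

$$
\begin{aligned}
\mathcal N[u_N]&\equiv\mathcal N[v]-3AA_x-3N^2A_x\cos\theta,\\
(\partial_x^2-6u_N)(3A_x\cos\theta)&\equiv-9AA_x-3N^2A_x\cos\theta .
\end{aligned}
$$

The difference of the two left-hand sides is therefore $\mathcal N[v]+6AA_x+h$ for some $h\in\mathcal O_1$. Choose $\tilde e$ as in (3), and set

$$
e_1=3A_x\cos\theta+\tilde e,\qquad V_N=\partial_xu_N-e_1,\qquad W_N=\partial_xV_N .
$$

Then $e_2=0$ and $u_N(0)=g$. By (2),

$$
e_0=\mathcal N[v]+6AA_x+h-\tilde e_{xx}+6u_N\tilde e=\mathcal N[v]+6AA_x+O(N^{-1}).
$$

This proves the bound. ∎

**Theorem 4 (Arbitrary limits of full splitting).** *Let $f(u)=3u^2$ and $1\le p\le\infty$. Let $v\in C^\infty(Q)$ be any function with*

$$
v(0)=g,\qquad\int v(t)\,dx=\int g\,dx\quad(0\le t\le T).
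$$

*There are smooth $(u_n,V_n,W_n)$ with $u_n(0)=g$ such that*

$$
\mathcal L^{\rm full}_p(u_n,V_n,W_n)\to0,\qquad u_n\to v\quad\text{in }C_tH^{-1}.
$$

*Given $1\le r<\min\{2,p'\}$, one can also arrange that $u_n\to v$ in $L^r(Q)$.*

*Proof.* The mass condition gives $\int\mathcal N[v]\,dx=0$ at every time. Hence $\mathcal N[v]=R_x$ for some $R\in C^\infty(Q)$.

Fix $\phi\in C_c^\infty((0,1))$ with $\int_0^1\phi^2=1$. Let $\chi_n(t)$ be the $(T/n)$-periodic function that equals $n^{1/2}\phi(n^2t/T)$ on $[0,T/n]$. It is smooth and vanishes at $0$, and its square has mean one over each period. With $\beta_n(t)=\int_0^t(\chi_n^2-1)\,d\tau$, we have

$$
|\beta_n|\le T/n,\qquad\|\chi_n\|_{L^s(0,T)}\le Cn^{1/2-1/s}\quad(1\le s\le\infty).
$$

Put $v_n=v+\beta_nR_x$. Then $v_n(0)=g$, $v_n\to v$ uniformly, and

$$
\mathcal N[v_n]=R_x+\beta_n'R_x+O(1/n)=\chi_n^2R_x+O(1/n).
$$

Choose $\gamma>\max\{0,\tfrac12-\tfrac1p\}$. For large $n$, define the smooth amplitude

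$$
A_n=\chi_n(t)\sqrt{n^{2\gamma}-R/3}.
$$

Since $6A_n\partial_xA_n=-\chi_n^2R_x$, we obtain

$$
\mathcal N[v_n]+6A_n\partial_xA_n=O(1/n),\qquad\|\partial_xA_n\|_{L^p(Q)}\le Cn^{1/2-1/p-\gamma}\to0 .
$$

Apply Lemma 3 to $(v_n,A_n)$, taking $N=N(n)$ sufficiently large. The loss then tends to zero, and $u_n\to v$ in $C_tH^{-1}$.

If $r<\min\{2,p'\}$, then $\tfrac1r-\tfrac12>\max\{0,\tfrac12-\tfrac1p\}$. We may therefore also require $\gamma<\tfrac1r-\tfrac12$, which gives

$$
\|u_n-v_n\|_{L^r(Q)}\le\|A_n\|_{L^r(Q)}\le Cn^{\gamma+1/2-1/r}\to0. \qquad\blacksquare
$$

**Remark 5 (Cause of the failure).** In Lemma 3 the wave changes the mean residual by $6AA_x$, while the matching loss charges only for $A_x$. A wave of large amplitude can thus exert a prescribed force at arbitrarily small cost.

Keeping $uu_x$ in place of $uV$ in the PDE loss does not help. In that variant the last term of (2) disappears, and $6AA_x$ in Lemma 3 becomes $-3AA_x$. The proof of Theorem 4 then works with $A_n=\chi_n\sqrt{n^{2\gamma}+2R/3}$.

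For top splitting we use a wave whose amplitude does not depend on $x$. Its effect is to replace $f$ by the averaged flux

$$
\bar f(t,z)=\frac1{2\pi}\int_0^{2\pi}f(z+t\cos\vartheta)\,d\vartheta .
$$

**Lemma 6.** *Let $f$ be smooth, and suppose that $v\in C^\infty(Q)$ solves*

$$
v_t+v_{xxx}=\partial_x\bar f(t,v),\qquad v(0)=g. \tag{4}
$$

*There are smooth $u_N,W_N$ and phases $\alpha_N(t)$ such that*

$$
\mathcal L^{\rm top}_\infty(u_N,W_N)=O(N^{-1}),\qquad u_N=v+t\cos\big(Nx+\alpha_N(t)\big)+O(N^{-1}).
$$

*In particular, $u_N\to v$ in $C_tH^{-1}$.*

*Proof.* Define

$$
\Phi(t,x,\vartheta)=f(v+t\cos\vartheta),\qquad c(t,x)=\frac1\pi\int_0^{2\pi}f'(v+t\cos\vartheta)\sin^2\vartheta\,d\vartheta .
$$

The function $\Phi$ is even in $\vartheta$ and has mean $\bar f(t,v)$. Integration by parts shows that its first cosine coefficient is $tc$. Dividing the remaining Fourier coefficients by $1-k^2$ gives a smooth function $U(t,x,\vartheta)$, periodic in $\vartheta$, with

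$$
U+U_{\vartheta\vartheta}=\Phi-\bar f(t,v)-tc\cos\vartheta,\qquad U|_{t=0}=0. \tag{5}
$$

Let $\Omega(t)$ be a primitive of the spatial mean of $c$. Choose $\varphi\in C^\infty(Q)$ with $3\varphi_x=\Omega'-c$, and set

$$
\theta=Nx+N^3t+N\Omega(t)+N^{-1}\varphi,\qquad u_N=v+t\cos\theta+N^{-2}U(t,x,\theta).
$$

Then $u_N(0)=g$, and $u_N$ has the stated form with $\alpha_N=N^3t+N\Omega$. The phase satisfies

$$
\theta_x^3-\theta_t=-Nc+O(N^{-1}),\qquad\theta_x\theta_{xx}=\varphi_{xx}+O(N^{-1}),\qquad\theta_{xxx}=O(N^{-1}).
$$

Evaluating all profiles at $\vartheta=\theta$, we find

$$
\begin{aligned}
(\partial_t+\partial_x^3)(t\cos\theta)&=-Ntc\sin\theta+(1-3t\varphi_{xx})\cos\theta+O(N^{-1}),\\
(\partial_t+\partial_x^3)\big(N^{-2}U(t,x,\theta)\big)&=N(U_\vartheta+U_{\vartheta\vartheta\vartheta})+3U_{x\vartheta\vartheta}+O(N^{-1}),\\
f(u_N)_x&=N\Phi_\vartheta+\Phi_x+O(N^{-1}).
\end{aligned}
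$$

The terms of order $N$ cancel by the $\vartheta$-derivative of (5). Hence $\mathcal N[u_N]=B(t,x,\theta)+O(N^{-1})$, where

$$
B=v_t+v_{xxx}-\Phi_x+(1-3t\varphi_{xx})\cos\vartheta+3U_{x\vartheta\vartheta}.
$$

By (4), $B$ has mean zero in $\vartheta$. Write $B=\Psi_\vartheta$ with $\Psi$ smooth and periodic, and take

$$
e_2=N^{-1}\Psi(t,x,\theta),\qquad W_N=\partial_x^2u_N-e_2 .
$$

Both $e_2$ and $e_0=\mathcal N[u_N]-\partial_xe_2$ are $O(N^{-1})$. ∎

**Theorem 7.** *If $f'''\not\equiv0$, then neither $\mathcal L_p^{\rm top}$ nor $\mathcal L_p^{\rm full}$ is reliable, for any $1\le p\le\infty$.*

*Proof.* Choose a smooth $g$ for which $f''(g)$ is not constant. For small $T$, equations (1) and (4) have smooth solutions $u^*$ and $v$.

Suppose that $v=u^*$. Then $\bar f(t,u^*)-f(u^*)$ is independent of $x$. However, locally uniformly in $z$,

$$
\bar f(t,z)-f(z)=\tfrac14t^2f''(z)+O(t^4).
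$$

Dividing by $t^2$ and letting $t\to0$ shows that $f''(g)$ is constant, a contradiction.

Lemma 6 therefore gives a zero-loss sequence for top splitting with limit $v\ne u^*$. Taking $V_N=\partial_xu_N$ gives one for full splitting. ∎

**Remark 8 (Networks).** Tanh networks with inputs $(t,\cos x,\sin x)$ are dense in $C^3(Q)$ (Hornik et al., 1990), and both losses are continuous in that norm. All false limits in this section are therefore also limits of networks with vanishing loss.

## 4. Convergence of Variable Splitting

Except in Theorem 13, we now take $f(u)=3u^2$. Constants may depend on $u^*$, $T$ and the Lebesgue exponents, but never on the decision variables.

### 4.1 Method

By (2), the $L^2$ top splitting loss controls $\mathcal N[u]$ in $L^2_tH^{-1}_x$. We therefore need stability in $H^{-1}$, where the flux $3u^2$ cannot be estimated. We pass to a variable in which KdV is a conservation law whose flux and entropy can both be estimated in $H^1$.

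Fix $\kappa=256+4\max_t\|u^*(t)\|_2$. For a function $\sigma$ on $\mathbb T$, put $\rho=e^\sigma$ and define

$$
\begin{aligned}
M(\sigma)&=-\tfrac12\sigma_{xx}+\tfrac14\sigma_x^2+\kappa^2(\rho^2-1),\\
J(\rho)&=2\big(M(\sigma)-2\kappa^2\big)\rho=-\rho_{xx}+\frac{3\rho_x^2}{2\rho}+2\kappa^2\rho^3-6\kappa^2\rho,\\
E(\rho)&=\int M(\sigma)\,dx .
\end{aligned}
$$

The variational derivative of $E$ is $E'(\rho)=-\sigma_{xx}/(2\rho)+2\kappa^2\rho$.

The substitution $u=M(\sigma)$ is a classical second Miura transformation (Calogero and Degasperis, 1981). Up to a constant factor, $\rho$ is the reciprocal diagonal Green's function, and its conservation law appears in Killip and Vişan (2019). We prove directly the properties that we need.

Let $\|\phi\|_+^2=\int(\phi_x^2+4\kappa^2\phi^2)\,dx$, and let $\|\cdot\|_-$ be the dual norm. These norms are equivalent to those of $H^1$ and $H^{-1}$. The inequality $\|\phi\|_\infty^2\le\frac1{2\pi}\|\phi\|_2^2+2\|\phi\|_2\|\phi_x\|_2$, duality and the choice of $\kappa$ give

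$$
\|\phi\|_\infty\le\tfrac1{16}\|\phi\|_+,\qquad\|h\|_-\le\tfrac1{16}\|h\|_1,\qquad\|u^*(t)\|_-\le\frac{\|u^*(t)\|_2}{2\kappa}\le\tfrac18. \tag{6}
$$

Let $\mathcal B=\{\sigma:\|\sigma\|_+\le1\}$.

**Lemma 9 (Change of variables).**

1. *For $\sigma\in\mathcal B$, the operator $M'(\sigma):H^1\to H^{-1}$ and its transpose have uniformly bounded inverses. For $\sigma_1,\sigma_2\in\mathcal B$,*

$$
\tfrac38\|\sigma_1-\sigma_2\|_+\le\|M(\sigma_1)-M(\sigma_2)\|_-\le\tfrac58\|\sigma_1-\sigma_2\|_+ . \tag{7}
$$

2. *If $u$ is smooth on $[0,T']\times\mathbb T$ and $\|u(t)\|_-\le\frac14$, there is a unique $\sigma(t)\in\mathcal B$ with $M(\sigma)=u$. It is smooth in $(t,x)$, and*

$$
\rho_t=J(\rho)_x+\rho\eta,\qquad\text{where }M'(\sigma)\eta=\mathcal N[u]. \tag{8}
$$

3. *Every smooth positive function $\rho$ on $\mathbb T$ satisfies*

$$
\int E'(\rho)\,J(\rho)_x\,dx=0. \tag{9}
$$

*Proof.* The operator $\Lambda=-\frac12\partial_x^2+2\kappa^2$ is invertible, and $\|\Lambda\phi\|_-=\frac12\|\phi\|_+$. Moreover,

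$$
M'(\sigma)\phi-\Lambda\phi=\tfrac12\sigma_x\phi_x+2\kappa^2(e^{2\sigma}-1)\phi .
$$

On $\mathcal B$ we have $|e^{2\sigma}-1|\le4|\sigma|$, so the right-hand side has $L^1$ norm at most $2\|\phi\|_+$. By (6), $M'(\sigma)-\Lambda$ has operator norm at most $\frac18$. This proves part 1.

The map $\sigma\mapsto\sigma+\Lambda^{-1}(u-M(\sigma))$ has Lipschitz constant at most $\frac14$ on $\mathcal B$, and it takes $\mathcal B$ into $\frac34\mathcal B$. It therefore has a unique fixed point. Since $M:H^1\to H^{-1}$ is smooth, the inverse function theorem shows that $t\mapsto\sigma(t)$ is smooth into $H^1$. The equation

$$
\sigma_{xx}=\tfrac12\sigma_x^2+2\kappa^2(e^{2\sigma}-1)-2u \tag{10}
$$

then gives smoothness into $W^{2,1}\subset C^1$, and inductively into every $C^k$.

For any smooth $\sigma$ and $h$, with $u=M(\sigma)$, direct expansion gives

$$
\begin{aligned}
M'(\sigma)(h_x+h\sigma_x)&=-\tfrac12h_{xxx}+\big(-\sigma_{xx}+\tfrac12\sigma_x^2+2\kappa^2\rho^2\big)h_x+u_xh\\
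&=-\tfrac12h_{xxx}+2(u+\kappa^2)h_x+u_xh .
\end{aligned}
$$

Taking $h=2u-4\kappa^2$, we obtain

$$
M'(\sigma)\big(\rho^{-1}J(\rho)_x\big)=-u_{xxx}+6uu_x. \tag{11}
$$

Subtracting (11) from $M'(\sigma)\sigma_t=u_t$ proves (8). Finally, the chain rule gives $\int E'(\rho)\phi\,dx=\int M'(\sigma)(\phi/\rho)\,dx$, so integrating (11) proves (9). ∎

The next lemma is the main estimate. It shows that the residual affects the error only through one test function, whose regularity we can control.

**Lemma 10 (Relative entropy in $H^{-1}$).** *Fix $1\le s\le\infty$. There are $\varepsilon_0,C>0$ with the following property. Let $u$ be smooth, and suppose that*

$$
y(t):=\|u(t)-u^*(t)\|_{H^{-1}}\le\varepsilon_0\quad\text{on }[0,T']\subset[0,T].
$$

*Then there are smooth functions $H(t)$ and $\zeta(t,x)$ such that, on $[0,T']$,*

$$
C^{-1}y^2\le H\le Cy^2,\qquad H'\le CH+\int\zeta\,\mathcal N[u]\,dx, \tag{12}
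$$

$$
\|\zeta\|_{H^1}\le Cy,\qquad\|\zeta\|_{W^{2,s}}\le C\|u-u^*\|_s . \tag{13}
$$

*Proof.* Take $\varepsilon_0\le\frac18$. Since $\|\cdot\|_-\le\|\cdot\|_{H^{-1}}$, Lemma 9 applies to both $u$ and $u^*$. Let $\sigma,\rho$ and $\sigma^*,\rho^*$ be the corresponding variables. By (8) and the injectivity of $M'(\sigma^*)$, we have $\rho^*_t=J(\rho^*)_x$. Set

$$
\delta=\sigma-\sigma^*,\qquad q=\rho-\rho^*,\qquad\omega=E'(\rho^*),\qquad H=E(\rho)-E(\rho^*)-\int\omega q\,dx .
$$

By (7), $\|\delta\|_+$ is comparable to $y$. By (6), $|\sigma|,|\sigma^*|\le\frac1{16}$.

*Coercivity.* Expanding $H$ and integrating by parts gives

$$
H=\int\Big(\tfrac14\delta_x^2+\kappa^2q^2-\tfrac12\sigma^*_x\,\delta_x\,(e^\delta-1)\Big)dx .
$$

The integral of the first two terms lies between $\frac14e^{-1/8}\|\delta\|_+^2$ and $\frac14e^{1/8}\|\delta\|_+^2$. Since $|e^\delta-1|\le2|\delta|$, the last term contributes at most

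$$
\|\sigma_x^*\|_2\|\delta_x\|_2\|\delta\|_\infty\le\tfrac1{16}\|\delta\|_+^2
$$

in absolute value. Thus $\frac18\|\delta\|_+^2\le H\le\frac12\|\delta\|_+^2$.

*Evolution.* Differentiate the identity (9) at $\rho^*$ in the direction $q$. This gives

$$
\int\big(E''(\rho^*)q\big)\,J(\rho^*)_x\,dx=\int\omega_x\,J'(\rho^*)q\,dx .
$$

The Hessian $E''(\rho^*)$ is symmetric, and $\omega_t=E''(\rho^*)J(\rho^*)_x$. The left-hand side therefore equals $\int\omega_tq\,dx$. Using this together with (8) and (9), we find

$$
H'=\int\omega_x\big[J(\rho)-J(\rho^*)-J'(\rho^*)q\big]dx+\int G\eta\,dx,\qquad G:=\rho\big(E'(\rho)-\omega\big). \tag{14}
$$

The linear terms of $J$ cancel in the bracket, and the remaining terms give

$$
J(\rho)-J(\rho^*)-J'(\rho^*)q=\tfrac32\rho\,\delta_x^2+2\kappa^2(\rho+2\rho^*)q^2 .
$$

Since $\omega$ is a fixed smooth function, the first integral in (14) is at most $CH$.

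*The test function.* We have

$$
G=-\tfrac12\delta_{xx}+\tfrac12\sigma^*_{xx}(e^\delta-1)+2\kappa^2\rho q .
$$

Hence $|G+\frac12\delta_{xx}|\le Cy$ and $\|G\|_{H^{-1}}\le Cy$. Let $\zeta$ solve the transposed equation

$$
M'(\sigma)^{\top}\zeta=-\tfrac12\zeta_{xx}-\tfrac12(\sigma_x\zeta)_x+2\kappa^2\rho^2\zeta=G. \tag{15}
$$

By Lemma 9, $\zeta$ exists and $\|\zeta\|_{H^1}\le Cy$. It is smooth because the coefficients and $G$ are smooth. By (8), $\int G\eta\,dx=\int\zeta\,\mathcal N[u]\,dx$. This proves (12) and the first bound in (13).

*Second derivatives.* We know that $\|\delta\|_\infty+\|\zeta\|_\infty\le Cy\le C$. Subtracting the two versions of (10), and then using (15), gives the pointwise bounds

$$
\begin{aligned}
|\delta_{xx}|&\le C\big(|u-u^*|+\delta_x^2+|\delta_x|+y\big),\\
|\zeta_{xx}|&\le C\big(|\delta_{xx}|+|\delta_x||\zeta_x|+|\zeta_x|+y\big).
\end{aligned}
$$

Smooth periodic functions satisfy $\|\phi_x\|_{2s}^2\le C_s\|\phi\|_\infty\|\phi_{xx}\|_s$. For finite $s$ this follows from integration by parts and Hölder's inequality. For $s=\infty$ it is Landau's inequality.

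Put $X=\|\delta_{xx}\|_s+\|\zeta_{xx}\|_s$. Then $\|\delta_x\|_{2s}^2+\|\zeta_x\|_{2s}^2\le CyX$, and so

$$
X\le C\big(\|u-u^*\|_s+yX+\sqrt{yX}+y\big).
$$

This constant does not depend on $\varepsilon_0\le\frac18$. Decreasing $\varepsilon_0$ and using Young's inequality, we obtain $X\le C(\|u-u^*\|_s+y)$. Since $y\le C\|u-u^*\|_s$, the second bound in (13) follows. ∎

### 4.2 Convergence Analysis

We now derive error bounds and combine them with the constructions of Section 3.

**Theorem 11 (Error bounds for KdV).** *Let $1\le p\le\infty$. There are $\varepsilon,C>0$, depending only on $u^*$, $T$ and $p$, with the following property. For any smooth decision variables, let $\mathcal R$ be one of the quantities*

$$
\begin{aligned}
\text{(a)}\quad&\big(\mathcal L^{\rm top}_2\big)^2,\\
\text{(b)}\quad&\mathcal L^{\rm top}_{4/3}\Big(\mathcal L^{\rm top}_{4/3}+\|u-u^*\|_{L^{4/3}(Q)}^{1/3}\Big),\\
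\text{(c)}\quad&\mathcal L^{\rm full}_p\Big(\mathcal L^{\rm full}_p+\|u-u^*\|_{L^{p'}(Q)}\Big).
\end{aligned}
$$

*If $\mathcal R\le\varepsilon$, then*

$$
\sup_{0\le t\le T}\|u(t)-u^*(t)\|_{H^{-1}}^2\le C\,\mathcal R .
$$

*Proof.* We use Lemma 10 with $s=2$, $s=4/3$ and $s=p'$ in the respective cases. Since $L^1(\mathbb T)\subset H^{-1}$, we always have $y(0)^2\le C\mathcal R$. For small $\varepsilon$, this gives $y(0)<\varepsilon_0$.

Let $[0,T']$ be the largest initial interval on which $y\le\varepsilon_0$. We claim that on this interval

$$
\int\zeta\,\mathcal N[u]\,dx\le y^2+\ell(t),\qquad\text{with }\ell\ge0\text{ and }\int_0^T\ell\,dt\le C\mathcal R. \tag{16}
$$

By (2),

$$
\int\zeta\,\mathcal N[u]\,dx=\int\Big(\zeta e_0-\zeta_xe_2+\zeta_{xx}e_1-6\zeta u^*e_1-6\zeta(u-u^*)e_1\Big)dx. \tag{17}
$$

In case (a), $e_1=0$. By (13), the integral (17) is at most $Cy(\|e_0\|_2+\|e_2\|_2)$. Thus (16) holds with $\ell=C(\|e_0\|_2^2+\|e_2\|_2^2)$.

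In case (b), again $e_1=0$. The Gagliardo–Nirenberg inequality and (13) give

$$
\|\zeta\|_{W^{1,4}}\le C\|\zeta\|_{H^1}^{2/3}\|\zeta\|_{W^{2,4/3}}^{1/3}\le C\|u-u^*\|_{4/3}^{1/3}.
$$

Take $\ell=C\|u-u^*\|_{4/3}^{1/3}(\|e_0\|_{4/3}+\|e_2\|_{4/3})$. Hölder's inequality in time, with exponents $4$ and $4/3$, proves (16).

In case (c), we bound the first four terms of (17) using $\|\zeta\|_{W^{2,p'}}\le C\|u-u^*\|_{p'}$. For the last term we use $\|\zeta\|_\infty\le C$. We may therefore take

$$
\ell=C\|u-u^*\|_{p'}\sum_{i=0}^2\|e_i\|_p ,
$$

and Hölder's inequality in time again proves (16).

Now (12), (16) and Gronwall's inequality give $y^2\le C\mathcal R$ on $[0,T']$, with $C$ independent of $T'$. Choose $\varepsilon$ so that $C\varepsilon<\varepsilon_0^2$. Continuity of $y$ then forces $T'=T$. ∎

Theorem 4 shows that the exponent $p'$ in case (c) is optimal for $p\ge2$.

**Corollary 12 (Sharp role of Criterion 2).** *For KdV, the following hold.*

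1. *Let $2\le p\le\infty$ and $1\le r\le\infty$. The conditions $\mathcal L_p^{\rm full}\to0$ and $\sup_n\|u_n\|_{L^r(Q)}<\infty$ force $u_n\to u^*$ in $C_tH^{-1}$ if and only if $1/p+1/r\le1$.*
2. *For full splitting, Criteria 1 and 2 force the limit to be $u^*$ if and only if $p\ge2$.*
3. *For top splitting, Criteria 1 and 2 force the limit to be $u^*$ whenever $p\ge4/3$.*

*Proof.* If $r\ge p'$, Theorem 11(c) gives the convergence in part 1. If $r<p'\le2$, Theorem 4 with $v=u^*+t\cos x$ gives a counterexample.

For part 2 with $p\ge2$, take $r=p$ in part 1. For $p<2$, apply Theorem 4 with $r=p$ and the same $v$.

Part 3 follows from Theorem 11(b) and Hölder's inequality. ∎

**Theorem 13 (Classification).** *Let $f\in C^\infty(\mathbb R)$ and $2\le p\le\infty$. Then*

$$
\mathcal L_p^{\rm top}\text{ is reliable}\iff f'''\equiv0,\qquad\qquad\mathcal L_p^{\rm full}\text{ is reliable}\iff f''\equiv0 .
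$$

*Proof.* If $f'''\not\equiv0$, both losses fail by Theorem 7.

If $f$ is affine, the solution group of (1) is unitary on $H^{-2}$. Duhamel's formula and (2) give $\sup_t\|u-u^*\|_{H^{-2}}\le C\mathcal L_2^{\rm full}$. Since top splitting is a special case, both losses are reliable.

In the remaining case, $f''$ is a nonzero constant. Put $\lambda=f''/6$. The affine substitution

$$
(u,V,W)\longmapsto\big(f'(u)/6,\ \lambda V,\ \lambda W\big)
$$

turns (1) into KdV with initial value $f'(g)/6$, and it multiplies each loss by $|\lambda|$. Top splitting is reliable by Theorem 11(a). Full splitting is not, by Theorem 4. ∎

Finally, full splitting can be repaired without raising the order of the loss. Define

$$
\Pi(u)=\int_0^T\big(\|u(t)\|_2^2-\|g\|_2^2\big)_+\,dt .
$$

This penalty vanishes at $u^*$, because KdV conserves the $L^2$ norm. With this extra information, the classical relative energy argument suffices.

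**Proposition 14.** *For KdV, if $\Pi(u)\le1$, then*

$$
\|u-u^*\|_{L^2(Q)}^2\le C\big(\mathcal L_2^{\rm full}(u,V,W)+\Pi(u)\big).
$$

*Proof.* Integration by parts gives

$$
\frac{d}{dt}\int uu^*\,dx=\int u^*\mathcal N[u]\,dx-3\int u_x^*(u-u^*)^2\,dx .
$$

Since $\|u\|_{L^2(Q)}^2\le T\|g\|_2^2+1$, identity (2) bounds the time integral of the first term by $C\mathcal L_2^{\rm full}$. Also, $\int u(0)g\,dx$ differs from $\|g\|_2^2$ by at most $C\mathcal L_2^{\rm full}$.

Put $Y(t)=\int_0^t\|u-u^*\|_2^2\,d\tau$. Expanding the square and using $\|u^*(t)\|_2=\|g\|_2$, we obtain

$$
Y'\le\big(\|u(t)\|_2^2-\|g\|_2^2\big)_++C\mathcal L_2^{\rm full}+CY .
$$

Gronwall's inequality completes the proof. ∎

### 4.3 Discussion and Implications

- **Exploding derivatives need not produce a wrong limit.** For KdV, $\bar f(t,z)=3z^2+\frac32t^2$, so $v=u^*$ solves (4). Lemma 6 then gives predictions with loss $O(N^{-1})$ whose gradients are unbounded in every $L^p$. They still converge to $u^*$ in $C_tH^{-1}$. What decides the reliability of top splitting is whether the oscillations change the averaged equation.

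- **The error norm is optimal.** In the same example, the $N$th Fourier mode gives $\|u_N(T)-u^*(T)\|_{H^s}\ge cN^s$. Hence the linear bound in Theorem 11(a) fails in every $H^s$ with $s>-1$, and the loss alone does not give $L^2$ convergence.

- **Filtering recovers strong accuracy.** Let $P_K$ retain the spatial frequencies of size at most $K$. For $s\ge0$, every $m$ and small loss, Theorem 11(a) and the smoothness of $u^*$ give

$$
\sup_t\|P_Ku-u^*\|_{H^s}\le C_sK^{s+1}\mathcal L_2^{\rm top}+C_{s,m}K^{-m}.
$$

  A suitable $K$ thus gives an error of order $(\mathcal L_2^{\rm top})^{1-\epsilon}$ for any fixed $\epsilon>0$. Such filtering cannot repair the sequences of Theorem 4, since their low frequencies are wrong.

- **The auxiliary variables need not be monitored.** For $p\ge2$, Corollary 12 needs only an $L^{p'}$ bound on the primary variable. This is implied by the type of hypothesis used by Park et al. (2024). Indeed, suppose that $\mathcal L_2^{\rm full}\to0$ and that $V_n$ is bounded in $L^2(Q)$. Let $m_n(t)$ be the spatial mean of $u_n$. Poincaré's inequality bounds $u_n-m_n$ in $L^2(Q)$, and integrating (2) gives

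$$
|m_n'|\le C\big(\|e_0\|_2+\|e_1\|_2\|u_n-m_n\|_2+\|e_1\|_2|m_n|\big).
$$

  By Gronwall's inequality, $m_n$ is bounded. Hence $u_n$ is bounded in $L^2(Q)$ and converges to $u^*$ in $C_tH^{-1}$.

- **Linear tests do not reveal the difference.** Both splittings are reliable for the linear equation. Complete integrability does not predict the outcome either: the modified KdV equation is integrable, yet both splittings fail for it by Theorem 7.

## 5. Conclusion

The choice of auxiliary variables can change the set of limits of zero-loss sequences. Among the equations $u_t+u_{xxx}=f(u)_x$ with $L^p$ losses, $p\ge2$, full splitting is reliable only in the linear case. Top splitting is reliable for exactly one more equation up to affine changes of the unknown, namely KdV. For that equation, the extra split replaces a linear error bound by arbitrary smooth limits with the correct initial value and mass. An $L^{p'}$ bound on the prediction excludes these limits, and no smaller Lebesgue exponent does.

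Our results concern continuous losses, smooth data and exact periodicity. They do not say whether a particular optimizer will find the sequences of Section 3, and they do not compare computational costs. For $p<2$, we have not decided whether top splitting for KdV is reliable without Criterion 2. In that range we also leave open full splitting under an $L^r$ bound with $2\le r<p'$. A further question is which derivatives can be split safely in the higher equations of the KdV hierarchy.

## References

G. Bai, U. Koley, S. Mishra and R. Molinaro (2021). Physics informed neural networks (PINNs) for approximating nonlinear dispersive PDEs. arXiv:2104.05584.

J. L. Bona and R. Smith (1975). The initial-value problem for the Korteweg–de Vries equation. *Philos. Trans. Roy. Soc. London Ser. A* 278.

F. Calogero and A. Degasperis (1981). Reduction technique for matrix nonlinear evolution equations solvable by the spectral transform. *J. Math. Phys.* 22.

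A. Chapouto, R. Killip and M. Vişan (2022). Bounded solutions of KdV: uniqueness and the loss of almost periodicity. arXiv:2209.07501.

A. Cheskidov and X. Luo (2022). Sharp nonuniqueness for the Navier–Stokes equations. *Invent. Math.* 229.

M. Christ (2005). Nonuniqueness of weak solutions of the nonlinear Schrödinger equation. arXiv:math/0503366.

M. Christ, J. Colliander and T. Tao (2003). Asymptotics, frequency modulation, and low regularity ill-posedness for canonical defocusing equations. *Amer. J. Math.* 125.

C. M. Dafermos (1979). The second law of thermodynamics and stability. *Arch. Rational Mech. Anal.* 70.

R. J. DiPerna (1979). Uniqueness of solutions to hyperbolic conservation laws. *Indiana Univ. Math. J.* 28.

C. Esteve-Yagüe, R. Tsai and S. Osher (2026). When does least-squares residual minimization solve a differential equation? arXiv:2609.35716.

R. Freire, C. Muñoz and N. Valenzuela (2026). Error bounds for physics informed neural networks in generalized KdV equations placed on unbounded domains. arXiv:2601.00779.

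G. Gantner and R. Stevenson (2021). Further results on a space-time FOSLS formulation of parabolic PDEs. *ESAIM Math. Model. Numer. Anal.* 55.

K. Hornik, M. Stinchcombe and H. White (1990). Universal approximation of an unknown mapping and its derivatives using multilayer feedforward networks. *Neural Networks* 3.

T. Kappeler and P. Topalov (2006). Global wellposedness of KdV in $H^{-1}(\mathbb T,\mathbb R)$. *Duke Math. J.* 135.

T. Kato (1975). Quasi-linear equations of evolution, with applications to partial differential equations. In *Spectral Theory and Differential Equations*, Lecture Notes in Math. 448.

R. Killip and M. Vişan (2019). KdV is well-posed in $H^{-1}$. *Ann. of Math.* 190.

L. Lyu, Z. Zhang, M. Chen and J. Chen (2022). MIM: A deep mixed residual method for solving high-order partial differential equations. *J. Comput. Phys.* 452.

L. Molinet (2012). Sharp ill-posedness results for the KdV and mKdV equations on the torus. *Adv. Math.* 230.

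J. A. A. Opschoor, P. C. Petersen and C. Schwab (2024). First order system least squares neural networks. arXiv:2409.20264.

Y. Park, C. Song and M. Kang (2024). Beyond derivative pathology of PINNs: Variable splitting strategy with convergence analysis. arXiv:2409.20383.

M. Raissi, P. Perdikaris and G. E. Karniadakis (2019). Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. *J. Comput. Phys.* 378.

M. Shan (2026). Global attractors for the weakly damped forced periodic KdV equation in $H^{-1}$. arXiv:2611.40485.

C. Song, Y. Park and M. Kang (2024). How does PDE order affect the convergence of PINNs? *Advances in Neural Information Processing Systems* 37.

C. Wang, S. Li, D. He and L. Wang (2022). Is $L^2$ physics-informed loss always suitable for training physics-informed neural network? *Advances in Neural Information Processing Systems* 35.

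G. B. Whitham (1974). *Linear and Nonlinear Waves*. Wiley.
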